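\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dout}{\delta_{\rm out}}
\DeclareMathOperator{\clip}{clip}

\title{Full-Batch Privacy for the Final Model of Shuffled DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DP-SGD is commonly run on shuffled minibatches, while its privacy is reported for Poisson subsampling. When an attacker sees every update, shuffling can leak much more than this report says. We study the final model, for smooth losses that need not be convex. Consider $M$ steps per epoch, $E$ epochs with a fresh shuffle in each, noise multiplier $\sigma$, learning rate $\eta$ and smoothness $\beta$. Full-batch gradient descent with the same noise satisfies Gaussian differential privacy with $\mu=\sqrt{E/M}/\sigma$. We prove that, as $E\to\infty$ at fixed $\mu$, the worst-case privacy profile of the shuffled final model converges to this Gaussian profile if and only if $\eta\beta/\sigma^2\to0$. The guarantee holds at every batch size and in every dimension, and we give versions at finite $M$ and $E$, including a closed-form bound on membership inference. In the usual limit at fixed $\sigma\le1$, the guarantee reported for Poisson subsampling is valid for the shuffled final model whenever $\eta\beta$ is below an absolute constant. The fresh shuffles are essential. With a single shuffle, full-batch privacy needs a learning rate that is smaller by a factor of order $E$.
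\end{abstract}

\section{Introduction}

Each step of DP-SGD clips the gradients in a minibatch and perturbs their sum with Gaussian noise \citep{abadi}. Training code typically forms the minibatches by shuffling the data and cutting it into equal parts. Accountants cover Poisson subsampling and random allocation \citep{chua25,fs25}, in which the records choose their steps independently. The difference matters. Shuffling can be far less private than a Poisson accountant reports \citep{chua24a,chua24b}, and \citet{fs26} note that there is no practically useful way to compute the privacy of shuffled DP-SGD. The safe choice is to claim no amplification, which gives Gaussian differential privacy (GDP) with parameter $\sqrt E/\sigma$.

\citet{evd} bound membership inference on the final model under random allocation. At fixed $\sigma$, as $M\to\infty$ with $E/M\to r$, their worst case tends to GDP with
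\begin{equation}\label{eq:pois}
 \mu_{\rm Pois}=\sqrt{r\,(e^{1/\sigma^2}-1)},
\end{equation}
the limit for Poisson subsampling \citep{bu}. They attain this worst case with an optimizer that writes each noisy update into its own coordinate. They also train a linear model with plain SGD, and its parameter is exactly
\begin{equation}\label{eq:mu}
 \mu=\frac1\sigma\sqrt{\frac EM}.
\end{equation}
This is also the guarantee of full-batch gradient descent with the same number of updates and the same noise in each. It is below \eqref{eq:pois}, by a large factor when $\sigma$ is small.

We ask which of these three values describes the model that is released after SGD on shuffled data. The answer depends on one more number. We call a run $\gamma$-stable if a step multiplies the distance between two models by at most $e^\gamma$. Every $\beta$-smooth loss gives $\gamma=\eta\beta$. We show that, up to additive terms in $\delta$ that we state below, the final model satisfies GDP with parameter
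\begin{equation}\label{eq:main}
 \frac1\sigma\sqrt{\frac EM}\,\bigl(1+O(\omega)\bigr),\qquad
 \omega=\Bigl(\frac{\gamma+1/M}{\sigma^2}\Bigr)^{1/3}\ln\frac1{\delta_0}\le\frac12 ,
\end{equation}
where $\delta_0$ is the smallest error probability of interest. So the linear model is asymptotically the worst case, and the dependence between shuffled batches costs nothing.

That dependence is the main difficulty. With independent sampling one can reveal the steps of all other records and still hide the step of the target. With shuffling, the target sits in the one slot that the others leave free. Moving it moves another record, which changes the rest of a nonconvex trajectory. An analysis that loses no constant factor must not charge the gradient of that second record to the target.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Bounds at every finite size} (Theorems~\ref{thm:tv} and~\ref{thm:gdp}). We bound the accuracy of every membership test on the shuffled final model in closed form, and we prove \eqref{eq:main}. Neither bound depends on the dimension or the batch size, and neither needs convexity or a bounded domain.
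\item \emph{The Poisson guarantee holds for shuffling} (Theorem~\ref{thm:pois}). In the limit at fixed noise, the final model is more private than \eqref{eq:pois} whenever $\gamma\le\min\{1,\sigma^{-4}\}/2000$.
\item \emph{The exact condition for full-batch privacy} (Theorem~\ref{thm:threshold}). The worst case converges to GDP with the parameter \eqref{eq:mu} if and only if $\gamma/\sigma^2\to0$. If $\gamma/\sigma^2\to\infty$, the worst-case attack accuracy tends to one.
\item \emph{The value of reshuffling} (Proposition~\ref{prop:once}). If one shuffle is reused in all epochs, the condition becomes $\gamma M\to0$, which is stronger by a factor of order $E$.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:setting} defines the algorithm and stability. Section~\ref{sec:finite} gives the finite bounds, and Section~\ref{sec:limits} gives the limits. Section~\ref{sec:related} covers earlier work and limitations. All proofs are in the appendix.

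\section{Setting}\label{sec:setting}

\paragraph{The training algorithm.} The dataset has $MB$ records. In each of the $E$ epochs they are placed in $MB$ slots in a fresh uniformly random order, and the slots are cut into $M$ consecutive batches of size $B$. There are $T=EM$ steps. With batch $\mathcal B_k$, step $k$ is
\[
 w_k=w_{k-1}-\eta\nabla\Omega(w_{k-1})
 -\frac\eta B\Bigl(\sum_{x\in\mathcal B_k}\clip_C\bigl(\nabla\ell(w_{k-1};x)\bigr)-\sigma C\xi_k\Bigr).
\]
Here $\clip_C$ is the projection onto the ball of radius $C$, the $\xi_k$ are independent $N(0,I_d)$, and $\Omega$ is an optional regularizer that does not depend on the data. The initial model is fixed, and only $w_T$ is released. Put $t=1/\sigma$ and $z_k=Bw_k/(\eta\sigma C)$. Then
\begin{equation}\label{eq:run}
 z_k=\psi_{\mathcal B_k}(z_{k-1})+\xi_k,\qquad
 \psi_{\mathcal B}=\psi_\emptyset+\sum_{x\in\mathcal B}g_x,\qquad |g_x(z)|\le t ,
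\end{equation}
where $g_x$ is the scaled negative clipped gradient of $x$ and $|\cdot|$ is the Euclidean norm.

\paragraph{The membership test.} We use zero-out adjacency. The dataset $D^+$ contains a target $x_\star$, and $D$ has a ghost record with zero gradient in its place. Let $P$ and $Q$ be the distributions of $w_T$ on $D$ and on $D^+$. The privacy profile of the final model is
\[
 \dout(\eps)=\sup_S\max\{Q(S)-e^\eps P(S),\;P(S)-e^\eps Q(S)\},\qquad\eps\ge0 .
\]
Its value at $0$ is the total variation, and the best balanced attack accuracy is $\frac12+\frac12\dout(0)$. With $\Phi$ the standard normal distribution function, GDP with parameter $\nu$ means $\dout\le\delta_\nu$, where $\delta_\nu(\eps)=\sup_y\{\Phi(y+\nu)-e^\eps\Phi(y)\}$ \citep{drs}.

\paragraph{Stability.} Let $\gamma\ge0$. A run is \emph{$\gamma$-stable} if $\psi_{\mathcal B}$ is $e^\gamma$-Lipschitz for every batch of $D$ and of $D^+$. Suppose that the Lipschitz constants of $\nabla\Omega$ and $\nabla\ell(\cdot;x)$ sum to at most $\beta$ for every $x$. Clipping does not increase distances, so the run is $\eta\beta$-stable. If in addition the functions are convex, clipping is inactive and $\eta\le2/\beta$, the run is $0$-stable. We write $\delta^*(\eps)$ for the supremum of $\dout(\eps)$ over all $\gamma$-stable runs with given $M$, $E$ and $\sigma$.

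If the target has a constant gradient of length $C$ and all other gradients vanish, then $z_T$ is $N(0,T)$ against $N(Et,T)$ along that gradient. Hence
\begin{equation}\label{eq:linear}
 \delta^*\ge\delta_\mu\qquad\text{for all }M,\ E,\ \sigma\text{ and }\gamma .
\end{equation}

\section{The Closed-Form Bound}\label{sec:finite}

In a stable run, a change in one gradient can be absorbed by the noise of $K$ consecutive steps. The window length $K\in\{1,\dots,M\}$ is a free parameter of the analysis. Put
\begin{equation}\label{eq:params}
 s=\frac1\sigma\Bigl(\sum_{i=0}^{K-1}e^{-2\gamma i}\Bigr)^{-1/2},\qquad
 \theta=\frac K{M-K+1},\qquad \bar\mu=s\sqrt{E\theta},\qquad \kappa=\frac{K-1}M .
\end{equation}
The number $s$ is the size of one gradient relative to the noise of a window. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 s^2\le\frac{e^{\gamma(K-1)}}{K\sigma^2},\qquad \bar\mu^2\le\mu^2\,\frac{e^{\gamma(K-1)}}{1-\kappa}.
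\end{equation}

\begin{theorem}[Closed-form bound]\label{thm:tv}
Every $\gamma$-stable run satisfies, for every $K\le M$,
\[
 \dout(0)\le\frac{\bar\mu}2\Bigl[(1+2s)e^{6s^2}+8\sqrt\theta\,(1+6s)e^{18s^2}\Bigr]+\kappa .
\]
\end{theorem}

Table~\ref{tab:noise} evaluates the bound in two settings of \citet{evd}. In both it needs less than one seventeenth of the noise of the analysis without amplification. In the first it also needs less noise than the exact calibration for random allocation, which cannot be improved from $M$, $E$ and $\sigma$ alone.

\begin{table}[h]
\centering
\caption{Noise multipliers that give total variation at most $0.10$. The first two values in each row hold for all losses. The last holds for $\gamma=10^{-3}$.}\label{tab:noise}
\medskip
\begin{tabular}{@{}rrccc@{}}
\toprule
$M$&$E$&shuffling, no amplification&random allocation, exact&shuffling, Theorem~\ref{thm:tv}\\
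\midrule
$10^5$&$1$&$3.98$&$0.2970$&$0.205$ \ ($K=400$)\\
$10^4$&$10$&$12.6$&$0.4821$&$0.73$ \ ($K=60$)\\
\bottomrule
\end{tabular}
\end{table}

When all updates are seen, one shuffled epoch with large $M$ needs $\sigma\ge1/\sqrt{2\ln M}$ for a small total variation \citep{floor}. The final model has no such floor. For $E=1$ and $\gamma\le M^{-1/2}$, the choices $\sigma=M^{-1/4}$ and $K=\lceil\sqrt M\rceil$ give $\dout(0)=O(M^{-1/4})$.

\paragraph{The whole privacy profile.} The next theorem covers small error probabilities, and its leading constant is exact.

\begin{theorem}[Gaussian differential privacy at finite size]\label{thm:gdp}
There is an absolute constant $A$ such that the following holds. Let $L=\ln(1/\delta_0)\ge2$, and let $K\le M$ satisfy $s^2L\le1$. Every $\gamma$-stable run satisfies, for all $\eps\ge0$,
\begin{equation}\label{eq:profile}
 \dout(\eps)\le\delta_\nu(\eps)+(1+e^\eps)\delta_0+\kappa,\qquad \nu=\bar\mu\,(1+AsL^{3/2}).
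\end{equation}
If independent noise $N(0,(K-1)(\eta\sigma C/B)^2I_d)$ is added to $w_T$ before release, the term $\kappa$ can be dropped here and in Theorem~\ref{thm:tv}.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $\delta_0\le e^{-2}$, and let $\omega\le\frac12$ be as in \eqref{eq:main}. For some $K$, \eqref{eq:profile} holds with $\kappa\le\omega$ and $\nu\le\mu(1+A'\omega)$, where $A'$ is an absolute constant.
\end{corollary}

By \eqref{eq:linear} the factor $\mu$ cannot be lowered. The term $\kappa$ is the probability that the target falls in the last $K-1$ steps, where too little noise follows it. Some term of this kind is needed, because a $0$-stable run can erase everything except its last update \citep[Section~4.1]{steinke}. In Corollary~\ref{cor:rate}, the extra noise that removes $\kappa$ has at most $\omega/E$ times the variance that training has already added.

\paragraph{Schedules and momentum.} The proofs allow the maps in \eqref{eq:run} to depend on the step. So they cover positive learning rates $\eta_k$, if $\gamma$ is increased by $\max_k\ln_+(\eta_{k-1}/\eta_k)$. Appendix~\ref{app:momentum} extends both bounds to SGD with momentum.

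\section{The Limits}\label{sec:limits}

\paragraph{The limit at fixed noise.} We first keep $\sigma$ and $\gamma$ fixed. This is the limit in which Poisson subsampling and random allocation have the parameter \eqref{eq:pois}.

\begin{theorem}[The Poisson guarantee holds for shuffling]\label{thm:pois}
Fix $\sigma$, $\gamma$ and $K$, and let $M\to\infty$ with $E/M\to r\in(0,\infty)$. For every $\eps\ge0$,
\[
 \limsup\delta^*(\eps)\le\delta_{\nu_\infty}(\eps),\qquad \nu_\infty=s(1+2s)e^{6s^2}\sqrt{rK}.
\]
If $\gamma\le\min\{1,\sigma^{-4}\}/2000$, then $\nu_\infty<\mu_{\rm Pois}$ for $K=\lceil400\max\{1,\sigma^2\}\rceil$.
\end{theorem}

For $\sigma\le1$ the condition has the form $\eta\le\text{constant}/\beta$ that is usual in smooth optimization. It does not become stricter as $\sigma$ decreases, although small $\sigma$ is where the known gaps between shuffling and Poisson subsampling are largest.

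\paragraph{The limit at fixed privacy.} Now $M$, $\sigma$ and $\gamma$ may all depend on $E$.

\begin{theorem}[The condition for full-batch privacy]\label{thm:threshold}
Let $E\to\infty$ with $0\le\gamma\le1$ and $\mu\to\mu_\infty\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\gamma/\sigma^2\to0$, then $\delta^*(\eps)\to\delta_{\mu_\infty}(\eps)$ for every $\eps\ge0$.
\item[(ii)] If $\liminf\gamma/\sigma^2>0$, then $\liminf\delta^*(0)>\delta_{\mu_\infty}(0)$.
\item[(iii)] If $\gamma/\sigma^2\to\infty$, then $\delta^*(0)\to1$.
\end{enumerate}
The lower bounds use plain SGD on smooth functions with $\eta\beta\le\gamma$, at any batch size.
\end{theorem}

Some training loops shuffle once and reuse the order. Their condition is different.

\begin{proposition}[One shuffle]\label{prop:once}
Suppose that one uniformly random order is used in all epochs, and that $M\to\infty$. Then Theorem~\ref{thm:threshold} holds with $\gamma M$ in place of $\gamma/\sigma^2$.
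\end{proposition}

Note that $\gamma/\sigma^2=\mu^2\gamma M/E$. With one shuffle, full-batch privacy requires that distances barely grow over a whole epoch. With fresh shuffles they may grow by a factor $e^{o(E)}$ in every epoch.

\section{Related Work and Limitations}\label{sec:related}

\paragraph{Shuffling.} \citet{erl} and \citet{fmt} prove amplification by shuffling for locally private randomizers. Their bounds allow all outputs to be seen, and they lose constant and logarithmic factors for Gaussian noise. We take from \citet{erl} the device of swapping the first slot with a uniformly random one. The lower bounds of \citet{chua24a,chua24b} and \citet{floor} concern attackers who see the updates, so they are consistent with our results.

\paragraph{The final model.} Spreading one shift over the noise of later steps is the idea of privacy amplification by iteration \citep{fmtt}. \citet{ye}, \citet{at} and \citet{bsa} bound the privacy of the last iterate for convex losses. The closest results for nonconvex losses are those of \citet{kr} and \citet{cl}. They treat cyclic and shuffled cyclic batches and use the geometric weights of Lemma~\ref{lem:steer}. For these batches they compare two runs with the same order, so they do not use the attacker's uncertainty about the order. Part (i) of Proposition~\ref{prop:once} is a GDP form of such a bound. Part (ii) shows that no bound valid for every fixed order gives full-batch privacy beyond $\gamma M\to0$.

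\citet{steinke} propose the linear model as a heuristic for the last iterate under Poisson subsampling. They and \citet{ann} show that it fails when the model stores its own history, and our lower bounds are a slowly growing version of such constructions. Theorem~\ref{thm:threshold} says when the heuristic is asymptotically correct for shuffling.

\paragraph{The method.} We differentiate with respect to the weight of the target and bound the resulting score. The record that the target displaces then enters only through a factor close to one. Fisher information was used as a measure of leakage by \citet{hannun}. Lemma~\ref{lem:steer} is a discrete coupling by change of measure \citep{atw}, and Lemma~\ref{lem:deriv} is a discrete derivative formula in the manner of \citet{bismut}.

\paragraph{Limitations.} The bounds need a known $\gamma$, and they do not cover nonsmooth networks, Adam or released checkpoints. The explicit constants are conservative, and we have not computed $A$. Theorem~\ref{thm:pois} is a limit, so it does not certify the output of a Poisson accountant for a finite run. We do not find the limiting profile when $\gamma/\sigma^2$ tends to a positive constant, and we report no training experiments.

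\section{Conclusion}

For smooth losses, the final model of shuffled DP-SGD is asymptotically as private as full-batch gradient descent exactly when $\eta\beta=o(\sigma^2)$. In that range the linear model is the worst case, and the guarantee is stronger than the one reported for Poisson subsampling. At fixed $\sigma\le1$ the Poisson guarantee remains valid in the limit for all $\eta\beta$ below an absolute constant.

\appendix

\section{Notation and Standard Facts}

Let $\xi=(\xi_1,\dots,\xi_T)$ be the noise, and let $\cF_k$ be generated by $\xi_1,\dots,\xi_k$. A sequence $u=(u_1,\dots,u_T)$ of vectors in $\R^d$ is \emph{predictable} if $u_k$ is a measurable function of $\xi_1,\dots,\xi_{k-1}$. It has \emph{envelope} $a$ if $|u_k|\le a_k$ for a deterministic sequence $a$. We write
\[
 \ip u\xi=\sum_k\ip{u_k}{\xi_k},\qquad |u|^2=\sum_k|u_k|^2,\qquad \cE(u)=e^{\ip u\xi-|u|^2/2}.
\]
The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $*$ is convolution of sequences. Put $I(p)=\Phi'(\Phi^{-1}(p))$. The letter $A$ denotes absolute constants that may change from line to line.

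\begin{fact}[Change of measure]\label{f:gir}
Let $u$ be bounded and predictable, and put $\Theta(\xi)=\xi-u(\xi)$. Then $\Theta$ is a bijection, and the first $k$ entries of $\xi$ and of $\Theta(\xi)$ determine each other. Under the measure with density $\cE(u)$, each $\xi_k-u_k$ is standard Gaussian given $\cF_{k-1}$. So $\E H=\E[(H\circ\Theta)\,\cE(u)]$ for integrable $H$. For real $q$, $\E\,\cE(u)^q\le\exp(|q(q-1)|\sup|u|^2/2)$.
\end{fact}

This follows by completing the square at each step, and from $\cE(u)^q=\cE(qu)e^{q(q-1)|u|^2/2}$.

\begin{fact}[Gaussian comparison]\label{f:cx}
If $v$ is predictable with envelope $a$, then $\E\varphi(\ip v\xi)\le\E\varphi(N(0,|a|^2))$ for every convex $\varphi$. In particular $\|\ip v\xi\|_2\le|a|$, and $\|\ip v\xi\|_q\le\sqrt q\,|a|$ for $q\ge2$.
\end{fact}

To see this, add $(a_k^2-|v_k|^2)^{1/2}$ times a fresh standard Gaussian to the $k$th term. The terms become independent $N(0,a_k^2)$, and Jensen's inequality applies given $\xi$.

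\begin{fact}[Tests]\label{f:test}
Let $0\le F\le1$ have mean $p\in(0,1)$. For integrable $X$ and real $y$, $\E[FX]\le yp+\E(X-y)_+$. For $X\sim N(0,\nu^2)$ and $y=\nu\Phi^{-1}(1-p)$ the right side is $\nu I(p)$. Also $I(p)=I(1-p)$, and $p\sqrt{\ln(1/p)}\le A\,I(p)$ for $p\le\frac12$.
\end{fact}

\begin{fact}[Overlapping martingale differences]\label{f:rio}
For any filtration $(\mathcal G_k)$, let $Y_k$ be $\mathcal G_{k+K-1}$-measurable with $\E[Y_k\mid\mathcal G_{k-1}]=0$. Then $\|\sum_kY_k\|_q^2\le(q-1)K\sum_k\|Y_k\|_q^2$ for $q\ge2$.
\end{fact}

The case $K=1$ is the martingale inequality of \citet{rio}. For general $K$, apply it to each residue class modulo $K$, and then use the triangle and Cauchy--Schwarz inequalities.

\section{Proofs of the Upper Bounds}

\subsection{Steering one run onto another}

Put $c_i=e^{-\gamma i}/\sum_{l=0}^{K-1}e^{-2\gamma l}$ for $0\le i<K$, and $c_i=0$ otherwise. Then $t|c|=s$, and so $t\sum_ic_i\le s\sqrt K$.

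\begin{lemma}[Steering]\label{lem:steer}
Consider two runs with the same initial point and step maps $\psi_k$ and $\psi'_k$. Suppose that each $\psi_k$ is $e^\gamma$-Lipschitz, that $\sup_z|\psi'_k(z)-\psi_k(z)|\le d_k$, and that $d_k=0$ for $k>T-K+1$. There is a predictable $u$ with envelope $c*d$ such that the second run with noise $\xi-u(\xi)$ ends at the same point as the first run with noise $\xi$.
\end{lemma}

\begin{proof}
Let $z_k$ and $z'_k$ be the two runs. Define $u_k$ recursively as the projection of $\psi'_k(z'_{k-1})-\psi_k(z_{k-1})$ onto the ball of radius $(c*d)_k$. Then
\[
 |z'_k-z_k|\le\bigl(e^\gamma|z'_{k-1}-z_{k-1}|+d_k-(c*d)_k\bigr)_+ .
\]
Put $\rho_i=e^{\gamma i}(1-\sum_{l\le i}c_le^{-\gamma l})$ for $i\ge0$, and $\rho_i=0$ for $i<0$. These numbers are nonnegative and vanish for $i\ge K-1$. They satisfy $(\rho*d)_k=e^\gamma(\rho*d)_{k-1}+d_k-(c*d)_k$. By induction $|z'_k-z_k|\le(\rho*d)_k$, which is zero at $k=T$.
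\end{proof}

\subsection{Differentiating in the weight of the target}

From now on we condition on the event that the target is not in the last $K-1$ steps. It has probability $1-\kappa$ under both datasets. The step of the target in epoch $e$ is then uniform on the first $M_e$ steps of the epoch, where $M_e=M$ for $e<E$ and $M_E=M-K+1$. Thus $K/M_e\le\theta$.

The extra noise in Theorem~\ref{thm:gdp} is the same as $K-1$ further steps whose maps are the identity. With those steps we do not condition. We take $M_E=M$, and the argument below is unchanged and produces no term $\kappa$.

For $\tau\in[0,1]$ replace $g_{x_\star}$ by $\tau g_{x_\star}$. Each step map is a convex combination of maps for $D$ and $D^+$, so it is $e^\gamma$-Lipschitz. Fix a continuous $f:\R^d\to[0,1]$, and put $F=f(z_T)$ and $p(\tau)=\E F$. Let $k_e$ be the step of the target in epoch $e$. Call a family $v^1,\dots,v^E$ \emph{admissible} if, given the orders of all epochs, each $v^e$ is predictable with envelope $(tc_{k-k_e})_k$.

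\begin{lemma}[Derivative]\label{lem:deriv}
The function $p$ is Lipschitz, and wherever it is differentiable,
\[
 |p'(\tau)|\le\sup_{v\ \text{admissible}}\Bigl|\sum_{e=1}^E\E\bigl[F\ip{v^e}\xi\bigr]\Bigr| .
\]
\end{lemma}

\begin{proof}
Let $F_e$ be $f(z_T)$ when the weight is $\tau+h$ in the first $e$ epochs and $\tau$ in the others. Given the orders, the runs behind $F_{e-1}$ and $F_e$ differ only at step $k_e$, by at most $|h|t$. Lemma~\ref{lem:steer} and Fact~\ref{f:gir} give $\E F_e=\E[F_{e-1}\cE(hv^e)]$ for an admissible family, which may depend on $h$. By Taylor's theorem and Fact~\ref{f:cx}, $\|\cE(hv^e)-1-h\ip{v^e}\xi\|_1=O(h^2)$, uniformly over admissible families. So
\[
 p(\tau+h)-p(\tau)=h\sum_e\E\bigl[F_{e-1}\ip{v^e}\xi\bigr]+O(h^2).
\]
Since $\|\ip{v^e}\xi\|_2\le s$, the function $p$ is Lipschitz. All maps are continuous, so $\|F_{e-1}-F\|_2\to0$ as $h\to0$ by dominated convergence. Replacing $F_{e-1}$ by $F$ therefore costs $o(h)$.
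\end{proof}

\begin{lemma}[Integration]\label{lem:int}
If $|p'|\le a$ almost everywhere for every $f$, then $\dout(0)\le a+\kappa$. Let $0<\delta_0<\frac12$. If, for every $f$, $|p'|\le\nu I(p)$ almost everywhere on $\{\delta_0\le p\le1-\delta_0\}$, then $\dout(\eps)\le\delta_\nu(\eps)+(1+e^\eps)\delta_0+\kappa$.
\end{lemma}

\begin{proof}
Continuous functions into $[0,1]$ approximate indicators in $L^1(P+Q)$, so they suffice to compute $\dout$. Undoing the conditioning gives $\E_Qf-e^\eps\E_Pf\le(p(1)-e^\eps p(0))_++\kappa$, and the same holds in the other direction. This proves the first claim.

For the second, let $\bar p$ be the projection of $p$ onto $[\delta_0,1-\delta_0]$. Then $\Phi^{-1}(\bar p)$ is $\nu$-Lipschitz in $\tau$. Hence $\bar p(1)-e^\eps\bar p(0)\le\delta_\nu(\eps)$, also with $0$ and $1$ exchanged. Finally $|p-\bar p|\le\delta_0$.
\end{proof}

\subsection{A score that averages over the slot of the target}\label{app:score}

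Fix $\tau$ and an admissible family. Each $\ip{v^e}\xi$ has size $s$. We replace it by a variable $\Sigma_e$ of size about $s\sqrt\theta$ that has the same correlation with $F$.

Generate the order of epoch $e$ in two stages. Draw a uniform \emph{base order} among those with the target in slot $1$. Then swap slot $1$ with an independent slot $J_e$, uniform on the first $M_eB$ slots. This gives the right distribution. Condition on all base orders. Fix $e$ and all $J_{e'}$ with $e'\ne e$, and number the steps so that epoch $e$ consists of steps $1,\dots,M$. Let $k(j)=\lceil j/B\rceil$ be the step of slot $j$, and let $W_k=\{k,\dots,k+K-1\}$.

Let run $j$ be the run with $J_e=j$, and write $F^j$ and $v^{e,j}$ for $F$ and $v^e$ in that run. Let run $0$ use the base order in epoch $e$, with the ghost in slot $1$, and agree with the other runs in the other epochs. Run $j$ differs from run $0$ by at most $t$ at step $1$ and by at most a further $2t$ at step $k(j)$. Write $\zeta$ for the noise of run $0$. Lemma~\ref{lem:steer} gives a predictable $u^j$ such that, with $\Theta_j(\zeta)=\zeta-u^j(\zeta)$,
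\begin{equation}\label{eq:u}
 F^j\circ\Theta_j=F^0,\qquad |u^j_k|\le tc_{k-1}+2tc_{k-k(j)} .
\end{equation}
So $u^j$ vanishes outside $W_1\cup W_{k(j)}$, and its envelope has norm at most $3s$. Define
\[
 \tilde v^j=v^{e,j}\circ\Theta_j,\qquad X_j=\ip{\tilde v^j}{\zeta-u^j}\,\cE(u^j),\qquad
 Y_k=\frac1B\sum_{j:\,k(j)=k}X_j,\qquad \Xi=\frac1{M_e}\sum_{k=1}^{M_e}Y_k .
\]
The sequence $\tilde v^j$ is predictable and has the envelope of $v^{e,j}$, so it vanishes outside $W_{k(j)}$. By Fact~\ref{f:gir},
\begin{equation}\label{eq:Y}
 Y_k\text{ is }\cF_{k+K-1}\text{-measurable},\qquad \E[Y_k\mid\cF_{k-1}]=0 .
\end{equation}
The measurability is the reason for swapping with the first slot. The displaced record moves to an earlier time, so no steering is needed after $W_k$.

Fact~\ref{f:gir} and \eqref{eq:u} give $\E[F^j\ip{v^{e,j}}\xi]=\E[F^0X_j]$. The average over $j$ is $\E[F^0\Xi]$.

Run $0$ depends on $e$, so we now move back to the actual run. Let $J_e=i$. For a function $Z$ of $\zeta$ define $Z^{(i)}=(Z/\cE(u^i))\circ\Theta_i^{-1}$, a function of the actual noise $\xi$. Fact~\ref{f:gir} gives, for bounded $H$,
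\begin{equation}\label{eq:lift}
 \E[HZ^{(i)}]=\E[(H\circ\Theta_i)Z],\qquad \E|Z^{(i)}|^q=\E\bigl[|Z|^q\cE(u^i)^{1-q}\bigr].
\end{equation}
Put $\Sigma_e=\Xi^{(J_e)}$. With $H=F^i$ we get $\E[F^i\Xi^{(i)}]=\E[F^0\Xi]$ for every $i$. Averaging over everything that we fixed and summing over $e$ gives
\begin{equation}\label{eq:score}
 \sum_e\E\bigl[F\ip{v^e}\xi\bigr]=\E[F\Sigma],\qquad \Sigma=\sum_e\Sigma_e .
\end{equation}

The map $\Theta_i$ does not change the noise before epoch $e$. So \eqref{eq:lift} and the one-epoch estimates below also hold conditionally on that noise. By \eqref{eq:Y} and $K\le M$, the variable $\Sigma_e$ has the following property, and so does each of its terms $Y_k^{(J_e)}$.
\begin{quote}
(P) Given all orders, it has mean zero conditionally on the noise before epoch $e$, and it is determined by the noise up to the end of epoch $e+1$.
\end{quote}
Sums over $e$ of such variables satisfy Fact~\ref{f:rio} with $2$ in place of $K$.

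\subsection{The second moment and the closed-form bound}

Put $a=s(1+2s)e^{6s^2}$ and $b=s(1+6s)e^{18s^2}$.

\begin{lemma}\label{lem:second}
We can write $\Sigma_e=\Sigma'_e+\Sigma''_e$ so that the following holds. Given all orders, the $\Sigma'_e$ are martingale differences over the epochs, with conditional variances at most $\theta a^2$. Their conditional third absolute moments are at most $A_s\theta^{3/2}$, where $A_s$ depends only on $s$. Moreover $\|\sum_e\Sigma''_e\|_2\le8\sqrt E\,\theta b$.
\end{lemma}

\begin{proof}
Let $J_e=i$, and let $\tilde\E$ be expectation under the measure with density $\cE(-u^i)$. Since $1/\cE(u^i)=\cE(-u^i)e^{|u^i|^2}$, \eqref{eq:lift} gives
\[
 \|Z^{(i)}\|_2\le[Z],\qquad\text{where }[Z]=e^{\sup|u^i|^2/2}\,(\tilde\E Z^2)^{1/2}.
\]
Call a step $k$ \emph{free} if $W_k$ is disjoint from $W_1\cup W_{k(i)}$, and \emph{interior} if $K<k\le M-K+1$. At most $3K$ steps are not free, at most $2K$ are not interior, and at most $4K$ fail one of the two conditions.

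\emph{One slot.} We have
\[
 \cE(u^j)^2\cE(-u^i)=\cE(2u^j-u^i)\exp\bigl(|u^j|^2-2\ip{u^j}{u^i}\bigr).
\]
Under the density $\cE(2u^j-u^i)$, the sequence $\zeta-u^j$ is standard Gaussian noise plus $u^j-u^i$. Therefore
\[
 [X_j]\le\bigl(s+\sup|\ip{\tilde v^j}{u^j-u^i}|\bigr)
 \exp\Bigl(\tfrac12\sup|u^i|^2+\tfrac12\sup|u^j|^2+\sup|\ip{u^j}{u^i}|\Bigr).
\]
Since $|\tilde v^j|\le s$ and $|u^i|,|u^j|\le3s$, we always have $[X_j]\le b$. Suppose that $k(i)$ is interior and $k(j)$ is free. Then $W_1$, $W_{k(i)}$ and $W_{k(j)}$ are disjoint, and \eqref{eq:u} gives
\[
 |u^i|^2,\,|u^j|^2\le5s^2,\qquad|\ip{u^j}{u^i}|\le s^2,\qquad|\ip{\tilde v^j}{u^j-u^i}|\le2s^2 .
\]
So in this case $[X_j]\le a$. The averages $Y_k$ inherit both bounds.

\emph{One epoch.} If $k$ is free, then $u^i$ vanishes on $W_k$. The noise in $W_k$ then has the same conditional distribution under $\tilde\E$ as under $\E$, so \eqref{eq:Y} holds under $\tilde\E$. Fact~\ref{f:rio} gives, for every set $\mathcal K$ of free steps,
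\begin{equation}\label{eq:free}
 \Bigl[\frac1{M_e}\sum_{k\in\mathcal K}Y_k\Bigr]\le\sqrt\theta\,\max_{k\in\mathcal K}\,[Y_k].
\end{equation}
If $k(i)$ is interior, let $\Xi'$ be the part of $\Xi$ from the free interior steps. Otherwise let $\Xi'=0$. Put $\Sigma'_e=(\Xi')^{(i)}$. All windows involved end inside the epoch, so by (P) the $\Sigma'_e$ are martingale differences. The variance bound is \eqref{eq:free}. By \eqref{eq:lift} and the Cauchy--Schwarz inequality, the third absolute moment is at most $\|\Xi'\|_6^3\,\|\cE(u^i)^{-2}\|_2$. Here $\|\Xi'\|_6\le\sqrt{5\theta}\max_j\|X_j\|_6$ by Fact~\ref{f:rio}, and Facts~\ref{f:gir} and~\ref{f:cx} bound the remaining norms in terms of $s$.

\emph{The rest.} If $k(i)$ is interior, then $[\Xi-\Xi']\le4\theta b$ by the triangle inequality. The other case has probability at most $2\theta$. In that case \eqref{eq:free} and the triangle inequality give
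\[
 [\Xi]\le\min\{1,\sqrt\theta+3\theta\}\,b\le\tfrac52\sqrt\theta\,b .
\]
So $\E(\Sigma''_e)^2\le(16+\frac{25}2)\theta^2b^2$. By (P) and Fact~\ref{f:rio}, $\|\sum_e\Sigma''_e\|_2^2\le57E\theta^2b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Lemma~\ref{lem:second} gives $\|\Sigma\|_2\le\sqrt{E\theta}\,(a+8\sqrt\theta\,b)$. Since $\E\Sigma=0$, we have $|\E[F\Sigma]|=|\E[(F-\frac12)\Sigma]|\le\frac12\|\Sigma\|_2$. Now apply \eqref{eq:score} and Lemmas~\ref{lem:deriv} and~\ref{lem:int}.
\end{proof}

\subsection{The whole privacy profile}

\begin{proof}[Proof of Theorem~\ref{thm:gdp}]
We split $\Sigma$ into a part dominated by $N(0,\bar\mu^2)$ and a small remainder.

\emph{The Gaussian part.} In the notation of Appendix~\ref{app:score}, let $\bar v$ be the average of the $\tilde v^j$ over the $M_eB$ slots. It has envelope $t\,c*\pi_e$, where $\pi_e$ equals $1/M_e$ on the first $M_e$ steps of epoch $e$ and zero elsewhere. By Young's inequality this envelope has norm at most $s\sqrt{K/M_e}\le s\sqrt\theta$. With $i=J_e$, put $N_e=\ip{\bar v\circ\Theta_i^{-1}}\xi$ and $N=\sum_eN_e$. Given all orders, $N=\ip V\xi$ for a predictable $V$ with envelope $t\,c*\sum_e\pi_e$. By Young's inequality again, its norm is at most $s\sqrt{E\theta}=\bar\mu$. Facts~\ref{f:cx} and~\ref{f:test}, applied to $N$ and to $-N$, give
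\begin{equation}\label{eq:N}
 |\E[FN]|\le\bar\mu\,I(p).
\end{equation}

\emph{The remainder.} Let $q\ge2$ with $qs^2\le1$. By Facts~\ref{f:gir} and~\ref{f:cx} and the inequality $|e^y-1|\le|y|(1+e^y)$, every slot $j$ satisfies
\begin{equation}\label{eq:mom}
 \|\cE(u^j)^{\pm1}\|_{16q}\le A,\qquad\|\cE(u^j)^{\pm1}-1\|_{8q}\le A\sqrt q\,s .
\end{equation}
Put $R_e=\Sigma_e-N_e$. Then
\begin{equation}\label{eq:R}
 R_e\circ\Theta_i=\frac{\Xi-\ip{\bar v}\zeta}{\cE(u^i)}+\Bigl(\frac1{\cE(u^i)}-1\Bigr)\ip{\bar v}\zeta+\ip{\bar v}{u^i}.
\end{equation}
The variable $\Xi-\ip{\bar v}\zeta$ is the average over $j$ of
\[
 X_j-\ip{\tilde v^j}\zeta=(\cE(u^j)-1)\ip{\tilde v^j}\zeta-\cE(u^j)\ip{\tilde v^j}{u^j}.
\]
By \eqref{eq:mom} and H\"older's inequality, each of these has $L^{4q}$ norm at most $Aqs^2$. Their averages over the slots of a step satisfy \eqref{eq:Y}. So Fact~\ref{f:rio} gives $\|\Xi-\ip{\bar v}\zeta\|_{4q}\le Aq^{3/2}s^2\sqrt\theta$.

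The three terms of \eqref{eq:R} therefore have $L^{2q}$ norms at most $Aq^{3/2}s^2\sqrt\theta$, $Aqs^2\sqrt\theta$ and $3s^2\sqrt\theta$. Since $\E|R_e|^q=\E[|R_e\circ\Theta_i|^q\cE(u^i)]$, the Cauchy--Schwarz inequality gives $\|R_e\|_q\le Aq^{3/2}s^2\sqrt\theta$. Each $R_e$ has property (P). So $R=\sum_eR_e$ has mean zero, and by Fact~\ref{f:rio}
\[
 \|R\|_q\le Aq^2s\bar\mu .
\]

\emph{The differential inequality.} Let $p_*=\min\{p,1-p\}\ge\delta_0$, and take $q=\max\{2,\ln(1/p_*)\}\le L$. H\"older's inequality, applied to $F$ or to $1-F$, and Fact~\ref{f:test} give
\[
 |\E[FR]|\le p_*^{1-1/q}\|R\|_q\le A\,p_*q^2s\bar\mu\le A\,sL^{3/2}\bar\mu\,I(p).
\]
With \eqref{eq:N}, \eqref{eq:score} and Lemma~\ref{lem:deriv} we get $|p'|\le\bar\mu(1+AsL^{3/2})I(p)$. Lemma~\ref{lem:int} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Put $y=(\gamma+1/M)t^2$, so that $\omega=Ly^{1/3}$, and take $K=\lceil t^2Ly^{-2/3}\rceil$. Then $\gamma(K-1)+\kappa\le\omega\le\frac12$, and so $K\le M$. By \eqref{eq:jensen}, $\bar\mu\le\mu(1+A\omega)$ and $s^2\le e^{1/2}y^{2/3}/L$. Hence $s^2L\le1$ and $sL^{3/2}\le2\omega$.
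\end{proof}

\subsection{The limits}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
We have $1/(M\sigma^2)=\mu^2/E\to0$, so $\omega\to0$ for every fixed $\delta_0$. Corollary~\ref{cor:rate} gives $\limsup\delta^*(\eps)\le\delta_{\mu_\infty}(\eps)+(1+e^\eps)\delta_0$. Let $\delta_0\to0$, and use \eqref{eq:linear} for the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pois}]
Put $\nu=a\sqrt{E\theta}$, which tends to $\nu_\infty$, and $S_e=\Sigma'_1+\dots+\Sigma'_e$. We use Lindeberg's replacement argument. For real $y$ and $h>0$ let
\[
 \varphi_e(x)=\E\bigl(x-y+N(0,h^2+(E-e)\theta a^2)\bigr)_+ .
\]
These functions are convex and satisfy $|\varphi_e'''|\le h^{-2}$ and $\varphi_{e-1}(x)=\E\varphi_e(x+N(0,\theta a^2))$. Expand $\varphi_e$ to second order at $S_{e-1}$, once with the increment $\Sigma'_e$ and once with the Gaussian increment. The first-order terms have mean zero. By Lemma~\ref{lem:second} and convexity, the second-order term of $\Sigma'_e$ is at most the Gaussian one. So
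\[
 \E\varphi_e(S_e)\le\E\varphi_{e-1}(S_{e-1})+(A_s+2a^3)\theta^{3/2}h^{-2}.
\]
Summing over $e$ gives
\[
 \E(S_E-y)_+\le\E(N(0,\nu^2)-y)_++h+(A_s+2a^3)E\theta^{3/2}h^{-2}.
\]
Here $E\theta$ is bounded and $\theta\to0$. With $h=\theta^{1/6}$ the last two terms tend to zero, and so does $\|\sum_e\Sigma''_e\|_2$. The same holds for $-S_E$. Fact~\ref{f:test}, \eqref{eq:score} and Lemma~\ref{lem:deriv} now give $|p'|\le\nu I(p)+o(1)$, uniformly over runs, tests and $\tau$. On $\{\delta_0\le p\le1-\delta_0\}$ this is at most $(\nu_\infty+o(1))I(p)$. Apply Lemma~\ref{lem:int} and let $\delta_0\to0$.

For the last claim put $x=\min\{1,t^2\}$, so that $\gamma\le x^2/2000$ and $K=\lceil400/x\rceil$. Then $\gamma(K-1)\le x/5$, and \eqref{eq:jensen} gives $s\le1.11\,t\sqrt x/20$. Since $x\le t^2$ and $t\sqrt x\le t^2$,
\[
 \ln\frac{\nu_\infty^2}{rt^2}\le\gamma(K-1)+4s+12s^2\le(0.2+0.222+0.037)\,t^2<\frac{t^2}2\le\ln\frac{e^{t^2}-1}{t^2}.\qedhere
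\]
\end{proof}

\subsection{Momentum}\label{app:momentum}

With momentum $m\in[0,1)$ the scaled run is $z_k=z_{k-1}+m(z_{k-1}-z_{k-2})+G_k(z_{k-1})+\xi_k$, with $z_{-1}=z_0$. For $\beta$-smooth losses each $G_k$ is $\gamma$-Lipschitz with $\gamma=\eta\beta$. Let $n=K-2\ge1$. We show that Lemma~\ref{lem:steer} holds with a sequence $c\ge0$ that vanishes outside $\{0,\dots,K-1\}$ and satisfies
\[
 |c|\le\frac1{\sqrt n}+\frac{2}{(1-m)n}+\frac{\gamma\sqrt n}{1-m}.
\]
The proofs of Theorem~\ref{thm:tv} and of \eqref{eq:profile} use nothing else about $c$, so both hold with $s=t|c|$. For fixed $m$, the right side is $(1+o(1))/\sqrt K$ when $K\to\infty$ and $\gamma K\to0$.

Put $\rho_i=(1-i/n)_+(1-m^{i+1})/(1-m)$ for $i\ge0$, and $\rho_i=0$ for $i<0$. Let $\Delta_k=G'_k(z'_{k-1})-G_k(z'_{k-1})$, so that $|\Delta_k|\le d_k$. Choose
\[
 u_k=(\phi*\Delta)_k+G_k(z'_{k-1})-G_k(z_{k-1}),\qquad
 \phi_i=\mathbf 1\{i=0\}-\rho_i+(1+m)\rho_{i-1}-m\rho_{i-2}.
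\]
By induction $z'_k-z_k=(\rho*\Delta)_k$, which is zero at $k=T$. So $u$ has envelope $c*d$ with $c_i=|\phi_i|+\gamma\rho_{i-1}$. Direct calculation gives $\phi_i=(1+m^i)/n$ for $1\le i\le n$, $|\phi_{n+1}|\le m/((1-m)n)$, and $\phi_i=0$ otherwise. The bound on $|c|$ follows from the triangle inequality.

\section{The Lower Bounds and the Single Shuffle}

\subsection{A smooth run that releases local averages}

Let $0<\gamma\le1$, and let $\operatorname{dist}(i,k)$ be the cyclic distance on $\{1,\dots,T\}$. Put $\Pi_{ik}=e^{-\gamma\operatorname{dist}(i,k)}/Z_0$, where $Z_0$ makes all rows and columns sum to one. Then $Z_0\le1+2/(e^\gamma-1)\le3/\gamma$. Let $\iota\in\{0,1\}^T$ mark the steps that use the target, with $\iota=0$ on $D$.

\begin{lemma}\label{lem:attain}
The number $\delta^*(0)$ is at least the total variation between the distributions of $y=t\,\Pi\iota+N(0,I_T)$ on $D$ and on $D^+$. This remains true if only smooth runs with $\eta\beta\le\gamma$ are allowed.
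\end{lemma}

\begin{proof}
Put $\alpha_{ik}=\sqrt{\Pi_{ik}}$, $\alpha_{i0}=\alpha_{iT}$ and $m_{ik}=\alpha_{i,k-1}/\alpha_{ik}$. Then $|m_{ik}-1|\le e^{\gamma/2}-1<\gamma$. Consider the recursion
\begin{equation}\label{eq:rec}
 z^i_k=m_{ik}z^i_{k-1}+\iota_kt\alpha_{ik}+\xi^i_k,\qquad z^i_0=0,\qquad1\le i\le T .
\end{equation}
Multiplying by $\alpha_{ik}$ and summing over $k$ gives $\alpha_{iT}z^i_T=t(\Pi\iota)_i+\sum_k\alpha_{ik}\xi^i_k$. So the rescaled final point has the distribution of $y$.

To obtain \eqref{eq:rec} from fixed smooth functions, add a coordinate $z^0$ that serves as a clock and starts at zero. Let $0\le\chi\le1$ be smooth, equal to one on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Let $h_1$ and $h_2$ be smooth with compact support, equal to $x$ and $x^2/2$ on $[-1,1]$, with $|h_2''|\le1$. For large $U$ and $V$ put $\chi_k=\chi(z^0/V-k+1)$ and
\[
 H_2(z)=-Vz^0+\sum_{i,k}\chi_k\,(1-m_{ik})\,U^2h_2(z^i/U),\qquad
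 H_1(z)=t\sum_{i,k}\chi_k\,\alpha_{ik}\,Uh_1(z^i/U).
\]
Choose the regularizer and the loss of the target so that $\psi_\emptyset(z)=z-\nabla H_2(z)$ and $g_{x_\star}=\clip_t(\nabla H_1)$. All other losses are zero.

At most one $\chi_k$ is nonzero at any point. For fixed $U$, every second derivative that involves $z^0$ tends to zero uniformly as $V\to\infty$. The remaining parts of the two Hessians are diagonal, with norms at most $e^{\gamma/2}-1$ and $O(1/U)$. So $\eta\beta\le\gamma$ when first $U$ and then $V$ is large.

Suppose that the solution of \eqref{eq:rec} stays in $[-U,U]$ and that the partial sums of the clock noise stay in $[-V/4,V/4]$. Then at step $k$ we have $\chi_k=1$, the clock has drift $V$, and $\nabla H_1$ has length exactly $t$. So the run follows \eqref{eq:rec}. The probability of this event tends to one under both datasets as $U,V\to\infty$.
\end{proof}

\subsection{Fresh shuffles}

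\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii) and (iii)]
Fix $x>0$ such that eventually $\gamma t^2\ge x$. The class of stable runs shrinks when $\gamma$ decreases, so we may assume $\gamma t^2=x$. We construct a test on the vector $y$ of Lemma~\ref{lem:attain}. Its normalized sum $S=\sum_iy_i/\sqrt T$ is $N(0,1)$ on $D$. On $D^+$ it is $N(\mu,1)$, for every $\iota$.

Put $K=\lceil1/\gamma\rceil\le2t^2/x$, which is $o(M)$. Cut the steps into $n=\lfloor T/K\rfloor$ consecutive blocks of length $K$ and fewer than $K$ leftover steps. Then $n\to\infty$, $nK\ge T/2$ and $n\le\gamma T=xE^2/\mu^2$. Consider the vectors that are constant on each block, vanish on the leftover steps and sum to zero. Let $Z$ be the squared norm of the projection of $y$ onto this space. Given $\iota$, the variable $Z$ is independent of $S$. It is chi-square with $n-1$ degrees of freedom and noncentrality
\[
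 \lambda=\sum_{l=1}^n\vartheta_l^2-\frac1n\Bigl(\sum_{l=1}^n\vartheta_l\Bigr)^2,\qquad
 \vartheta_l=\frac t{\sqrt K}\sum_{i\text{ in block }l}(\Pi\iota)_i .
\]
If $i$ and $k$ lie in the same block, then $\Pi_{ik}\ge\gamma/(3e)\ge\gamma/9$. So each use of the target in block $l$ adds at least $t\sqrt K\gamma/9\ge\sqrt x/9$ to $\vartheta_l$. On $D^+$ at least $E-1$ uses lie in blocks, and $\sum_l\vartheta_l\le tE/\sqrt K$. Hence, for large $E$ and every $\iota$,
\[
 \lambda\ge\frac{(E-1)x}{81}-2\mu^2\ge\mu_1\sqrt{2n},\qquad\mu_1=\frac{\mu_\infty\sqrt x}{115}.
\]
Put $Z'=(Z-n)/\sqrt{2n}$. On $D$ it converges in distribution to $N(0,1)$. A chi-square variable increases stochastically with its noncentrality, so on $D^+$ the variable $Z'$ dominates one that converges to $N(\mu_1,1)$. Thresholding $\mu_\infty S+\mu_1Z'$ at $(\mu_\infty^2+\mu_1^2)/2$ gives
\[
 \liminf\delta^*(0)\ge2\Phi\Bigl(\frac{\mu_\infty}2\sqrt{1+x/115^2}\Bigr)-1 .
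\]
This exceeds $\delta_{\mu_\infty}(0)=2\Phi(\mu_\infty/2)-1$, which proves (ii). In case (iii) it holds for every $x$, and we let $x\to\infty$.
\end{proof}

\subsection{One shuffle}

\begin{proof}[Proof of Proposition~\ref{prop:once}]
\emph{Upper bound.} Let $\gamma M\to0$. The proof of Lemma~\ref{lem:deriv} holds for any distribution of the orders, and it allows a different window in each epoch. Use the window $M$ in the first $E-1$ epochs and the window $\lceil M/\sqrt E\rceil$ in the last, so that $\kappa\le E^{-1/2}$. Uses of the target are exactly $M$ steps apart, so the windows are disjoint. By \eqref{eq:jensen}, given the order, $\sum_ev^e$ has an envelope of squared norm at most
\[
 e^{\gamma M}\,\frac{t^2(E-1+\sqrt E)}M\longrightarrow\mu_\infty^2 .
\]
Facts~\ref{f:cx} and~\ref{f:test} and Lemma~\ref{lem:int} give $\limsup\delta^*\le\delta_{\mu_\infty}$. The linear model again gives \eqref{eq:linear}.

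\emph{Lower bounds.} Lemma~\ref{lem:attain} holds for any distribution of $\iota$. As before we may assume $\gamma M=x$ for a fixed $x>0$. On $D^+$ the vector $\iota$ now marks one residue class modulo $M$, so its Fourier coefficient at frequency $2\pi l/M$ has modulus $E$. The matrix $\Pi$ is circulant. Since $\gamma\to0$ and $\gamma T\to\infty$, its eigenvalue at this frequency is, for fixed $l$, a ratio of Riemann sums that tends to
\[
 \frac12\int_{-\infty}^\infty e^{-|v|}\cos(2\pi lv/x)\,\mathrm dv=\frac{x^2}{x^2+4\pi^2l^2}.
\]
Fix $l_0\ge1$, and let $Z$ be the squared norm of the projection of $y$ onto the sines and cosines with $1\le l\le l_0$. Then $Z$ is independent of $S$ and is chi-square with $2l_0$ degrees of freedom. On $D^+$ its noncentrality does not depend on the order and tends to
\[
 2\mu_\infty^2\sum_{l=1}^{l_0}\Bigl(\frac{x^2}{x^2+4\pi^2l^2}\Bigr)^2>0 .
\]
So $(S,Z)$ converges in total variation under both datasets. The likelihood ratio of the limit is a product $\Lambda_S\Lambda_Z$ of independent factors with mean one, where $\Lambda_S$ is lognormal and $\Lambda_Z$ is not constant. The function $v\mapsto\E(v\Lambda_S-1)_+$ is strictly convex on $(0,\infty)$. By Jensen's inequality, the total variation $\E(\Lambda_S\Lambda_Z-1)_+$ exceeds $\E(\Lambda_S-1)_+=\delta_{\mu_\infty}(0)$. This proves (ii).

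For (iii), let $x\to\infty$. The noncentrality tends to $2l_0\mu_\infty^2$, while $Z$ has standard deviation $O(\sqrt{l_0})$ under both datasets. Letting $l_0\to\infty$ shows that the total variation tends to one.
\end{proof}

\end{document}
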